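\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\W{\mathbb W}
\def\C{\mathscr C}\def\F{\mathscr F}\def\G{\mathscr G}\def\L{\mathscr L}
\def\d{\mathrm d}\def\vv{\varepsilon}\def\dd{\delta}\def\si{\sigma}
\def\Id{\mathrm{Id}}\def\tr{\operatorname{tr}}\def\hh{\mathsf h}
\def\cell{\int_{t_{k-1}}^{t_k}}

\title{\bf Efficient estimation for path-dependent McKean--Vlasov SDEs:
beyond the small-noise rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the drift parameter of a path-dependent McKean--Vlasov stochastic
differential equation (SDE) with noise of size $\vv$ from $n$ observations of one
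path. Ren and Wu obtained the rate $\vv^{-1}$ for a least squares estimator. We
show that this rate is in general not optimal. The parameter reaches the diffusion
coefficient through the law, and the information in the sample is $\vv^{-2}J+nK$
for explicit matrices $J$ and $K$. We prove three results, with no relation
imposed between $\vv\to0$ and $n\to\infty$. (i) If $K$ is invertible, an estimator
that does not use the unknown true law is asymptotically normal at rate
$(\vv^{-2}+n)^{1/2}$. (ii) It is then locally asymptotically minimax. (iii) Without
any differentiability in the path or the law, the sample is within
$O(\vv+\sqrt{(\log n)/n})$ in total variation of an explicit conditionally
Gaussian sequence.
\end{abstract}

\section{Introduction and main results}

Let us fix the notation. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$
for the Hilbert--Schmidt norm and $A^*$ for the transpose of $A$. Given $r_0>0$,
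the space $\C=C([-r_0,0];\R^d)$ carries the uniform norm $\|\cdot\|_\infty$, and
the space $\mathcal P_2(\C)$ of probability measures with finite second moment
carries the Wasserstein distance $\W_2$. The Dirac mass at $\zeta\in\C$ is
$[\zeta]$, and $\mu^{+\eta}$ is the image of $\mu$ under $\zeta\mapsto\zeta+\eta$.
The parameter set $\Theta\subset\R^p$ is bounded, open and convex. Fix $T>0$, and
for $n\ge2$ put $\dd=T/n$ and $t_k=k\dd$. For a continuous path $y$ on $[-r_0,T]$
we set
\[
y_t=y(t+\cdot)\in\C,\qquad \|y\|_T=\sup_{[-r_0,T]}|y|,\qquad
y^{[u]}=y(\cdot\wedge u).
\]
The path $\bar y$ equals $y$ on $[-r_0,0]$ and interpolates $y(t_0),\dots,y(t_n)$
linearly on $[0,T]$.

Equations with memory \cite{M84} and equations involving the law of their solution
\cite{Sz} are standard models of delayed feedback and mean-field interaction. Their
statistical theory is less complete than that of Markov diffusions. For a Markov
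diffusion with noise of size $\vv$, observed at $n$ times, drift parameters are
estimated at rate $\vv^{-1}$ and diffusion parameters at rate $\sqrt n$. This was
proved under conditions linking $\vv$ and $n$ in \cite{SU,GS}, and without them,
for smooth coefficients, in \cite{GLV}. A parameter that appears explicitly in both
coefficients is treated in \cite{U03,KU}.

For delay equations, Nemoto and Shimizu \cite{NS} proved asymptotic normality when
$\vv\sqrt n\to\infty$, for smooth coefficients that depend on the past through a
linear integral. For McKean--Vlasov equations without memory, efficient estimation
from one continuously observed path with small noise is studied in \cite{GCL}.
Estimation and local asymptotic normality (LAN) from many paths are studied in
\cite{AHPP,DH,HP}.

Ren and Wu \cite{RW,RW2} combined memory, law dependence and small noise in the
model
\begin{equation}\label{sde}
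\d X^\theta(t)=b(X^\theta_t,\mu^\theta_t,\theta)\,\d t
+\vv\,\si(X^\theta_t,\mu^\theta_t)\,\d B(t),\qquad
\mu_t^\theta=\L_{X^\theta_t},\qquad X^\theta_0=\xi .
\end{equation}
Here $\L$ denotes the law, $B$ is an $m$-dimensional $(\F_t)$-Brownian motion, and
$\vv\in(0,1)$ and $\xi\in\C$ are known. The true parameter is $\theta_0\in\Theta$.
Put $a=\si\si^*$. We assume that for some $L,q_0>0$ and all $\zeta,\zeta'\in\C$,
$\mu,\nu\in\mathcal P_2(\C)$ and $\theta\in\bar\Theta$:
\begin{enumerate}
\item[({\bf A1})] $\langle\zeta(0)-\zeta'(0),b(\zeta,\mu,\theta)-b(\zeta',\nu,\theta)\rangle
\le L\{\|\zeta-\zeta'\|_\infty^2+\W_2(\mu,\nu)^2\}$;
\item[({\bf A2})] $\|\si(\zeta,\mu)-\si(\zeta',\nu)\|\le
L\{\|\zeta-\zeta'\|_\infty+\W_2(\mu,\nu)\}$;
\item[({\bf B1})] $|b(\zeta,\mu,\theta)-b(\zeta',\nu,\theta)|\le
L\{(1+\|\zeta\|_\infty+\|\zeta'\|_\infty)^{q_0}\|\zeta-\zeta'\|_\infty+\W_2(\mu,\nu)\}$;
\item[({\bf B2})] $\nabla_\theta b$ exists, is jointly continuous, and
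$\|\nabla_\theta b(\zeta,\mu,\theta)\|\le L(1+\|\zeta\|_\infty+\W_2(\mu,[0]))^{q_0}$;
\item[({\bf B3})] $a$ is invertible and $a^{-1}$ is bounded on bounded sets;
\item[({\bf B4})] $\xi$ is Lipschitz.
\end{enumerate}
These are the conditions of \cite{RW}, read on $\bar\Theta$, without the Lipschitz
bounds on $\nabla_\theta b$ and $a^{-1}$ and without second derivatives in
$\theta$. They are in force throughout. By \cite[Theorem 3.1]{HRW}, \eqref{sde} has
a unique strong solution with $\E\|X^\theta\|_T^2<\infty$.

Let $x^\theta$ be the solution for $\vv=0$, and let $x=x^{\theta_0}$. Denote by
$\si_0(t)$, $a_0(t)$ and $\dot b(t)$ the values of $\si$, $a$ and
$\nabla_\theta b(\cdot,\cdot,\theta_0)$ at $(x_t,[x_t])$. The main theorem of
\cite{RW} states that the error of a least squares estimator (LSE), divided by
$\vv$, converges in probability to
\begin{equation}\label{RW}
I^{-1}\int_0^T\dot b^*a_0^{-1}\si_0\,\d B,\qquad
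I=\int_0^T\dot b^*a_0^{-1}\dot b\,\d t .
\end{equation}
The contrast there is evaluated on a tamed Euler--Maruyama sequence rather than on
observations of \eqref{sde}. It also contains the true law of that sequence, which
is held fixed while $\theta$ varies. But the law depends on $\theta$, and hence so
does $\si(\cdot,\mu_t^\theta)$. The squared increments therefore carry information
about the drift parameter, which least squares discards.

We now build a contrast that uses this information. Let $X(t_1),\dots,X(t_n)$ be
the observations. Let $R=1+\sup_\theta\|x^\theta\|_T$, and let $\pi_R$ project a
path pointwise onto the closed ball of radius $R$. Put
\[
b^\theta(t,\zeta)=b(\pi_R\zeta,\mu^\theta_t,\theta),\qquad
\si^\theta(t,\zeta)=\si(\pi_R\zeta,\mu^\theta_t),\qquad
a^\theta=\si^\theta(\si^\theta)^* .
\]
These functions are determined by the model and do not involve $\theta_0$.
\begin{itemize}
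\item To predict the mean of an increment, we interpolate $X-x^\theta$ instead of
$X$:
\begin{equation}\label{Pk}
\hat X^{\theta,k}=x^\theta+\big(\overline{X-x^\theta}\big)^{[t_{k-1}]},\qquad
P_k(\theta)=X(t_k)-X(t_{k-1})-\cell b^\theta(s,\hat X^{\theta,k}_s)\,\d s .
\end{equation}
\item To predict its covariance, we average over Brownian bridges between the
observations. Let $W$ be an independent $d$-dimensional Brownian motion, equal to
$0$ on $[-r_0,0]$. Let $\beta=W-\bar W$, and let $\E^W$ integrate over $W$ only.
Put $\check X^\theta_0=\xi$ and
\begin{equation}\label{Ak}
\begin{split}
\check X^\theta(t)&=\bar X(t)+\vv\,a^\theta(t_{j-1},\bar X_{t_{j-1}})^{1/2}\beta(t),
\qquad t\in[t_{j-1},t_j],\\
A_k(\theta)&=\frac1\dd\cell\E^W a^\theta\big(s,(\check X^\theta)^{[t_{k-1}]}_s\big)\,\d s .
\end{split}
\end{equation}
\end{itemize}
The contrast function is
\begin{equation}\label{Psi}
\Psi(\theta)=\sum_{k=1}^n\Big\{\log\det A_k(\theta)
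+\vv^{-2}\dd^{-1}P_k(\theta)^*A_k(\theta)^{-1}P_k(\theta)\Big\}.
\end{equation}
The LSE $\tilde\theta_{n,\vv}$ minimizes \eqref{Psi} over $\bar\Theta$ with
$A_k(\theta)$ replaced by
$\bar A_k=a(\pi_R\bar X_{t_{k-1}},[\pi_R\bar X_{t_{k-1}}])$, which is free of
$\theta$. Our estimator is
\[
\hat\theta_{n,\vv}=\arg\min\big\{\Psi(\theta):\ \theta\in\bar\Theta,\
|\theta-\tilde\theta_{n,\vv}|\le\sqrt\vv\big\}.
\]
Both contrasts are continuous in $\theta$, and any measurable minimizers may be
used. Unless stated otherwise, limits are taken along an arbitrary sequence with
$\vv\to0$ and $n\to\infty$.

Consistency requires the identifiability condition of \cite{RW}, again read on
$\bar\Theta$:
\begin{enumerate}
\item[({\bf B5})] $I$ is invertible, and
$D(t,\theta):=b(x_t,[x_t],\theta)-b(x_t,[x_t],\theta_0)$ does not vanish
identically in $t$ for any $\theta\in\bar\Theta\setminus\{\theta_0\}$.
\end{enumerate}

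\begin{thm}\label{th1}
Under $({\bf B5})$, $\vv^{-1}(\tilde\theta_{n,\vv}-\theta_0)$ is bounded in
probability. In particular, $\tilde\theta_{n,\vv}$ and $\hat\theta_{n,\vv}$ are
consistent.
\end{thm}

The limit laws involve the response of $\mu^\theta$ to $\theta$, so we need first
derivatives along the limit path. The law is differentiated only along
translations, and $\si$ is not differentiated in the path.
\begin{enumerate}
\item[({\bf C})] For almost every $t\in[0,T]$ there are linear maps $b_1(t)$,
$b_2(t)$, $a_2(t)$ on $\C$ such that, for all $\eta,\eta'\in\C$, as
$(\zeta,\mu)\to(x_t,[x_t])$ and $s\downarrow0$,
\begin{align*}
s^{-1}\{b(\zeta+s\eta,\mu^{+s\eta'},\theta_0)-b(\zeta,\mu,\theta_0)\}
&\to b_1(t)\eta+b_2(t)\eta',\\
s^{-1}\{a(\zeta,\mu^{+s\eta'})-a(\zeta,\mu)\}&\to a_2(t)\eta' .
\end{align*}
\end{enumerate}
These maps are measurable in $t$, and uniformly bounded by ({\bf A2}) and
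({\bf B1}). Let the $d\times p$ matrix $S$ solve, column by column,
\begin{equation}\label{S}
S'(t)=\dot b(t)+(b_1(t)+b_2(t))S_t,\qquad S_0=0 .
\end{equation}
Put $G(t)=\dot b(t)+b_2(t)S_t$ and $\Lambda(t)u=a_2(t)(S_tu)$ for $u\in\R^p$.
Define symmetric matrices $J$, $K$ and $H=H_{n,\vv}$ by
\begin{equation}\label{JK}
J=\int_0^TG^*a_0^{-1}G\,\d t,\qquad
u^*Ku=\frac1{2T}\int_0^T\tr\big[(a_0^{-1}\Lambda u)^2\big]\d t,\qquad
H=\vv^{-2}J+nK .
\end{equation}
The next theorem is our main result.

\begin{thm}\label{th2}
Assume $({\bf B5})$ and $({\bf C})$. Then $J$ is invertible and the following hold.
\begin{enumerate}
\item[{\rm(i)}] $\vv^{-1}(\tilde\theta_{n,\vv}-\theta_0)\to
J^{-1}\int_0^TG^*a_0^{-1}\si_0\,\d B$ in probability.
\item[{\rm(ii)}] Suppose that $K$ is invertible, or that $n\vv^2$ stays bounded, or
that $\si$ does not depend on the law. Then
\[
(\vv^{-2}J+nK)^{1/2}(\hat\theta_{n,\vv}-\theta_0)\to N(0,\Id)
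\quad\text{in distribution.}
\]
\end{enumerate}
\end{thm}

Thus, if $K$ is invertible and $n\vv^2\to\infty$, the error of
$\hat\theta_{n,\vv}$ has order $n^{-1/2}$, which is negligible compared with the
order $\vv$ in \cite{RW}.

The last theorem shows that no estimator does better. Let $\mathbf P_\theta$ be the
law of $(X^\theta(t_k))_{1\le k\le n}$. Let $\mathbf Q_\theta$ be the law on
$(\R^d)^n$ with density $(2\pi\vv^2\dd)^{-nd/2}e^{-\Psi(\theta)/2}$. Under
$\mathbf Q_\theta$, the residual $P_k(\theta)$ is $N(0,\vv^2\dd A_k(\theta))$ given
the earlier observations.

\begin{thm}\label{th3}
{\rm(i)} Under $({\bf A1})$, $({\bf A2})$ and $({\bf B1})$--$({\bf B4})$ alone,
there is $c>0$ such that
\[
\sup_{\theta\in\bar\Theta}\|\mathbf P_\theta-\mathbf Q_\theta\|_{\rm TV}
\le c\Big(\vv+\sqrt{\tfrac{\log n}{n}}\Big),\qquad \vv\in(0,1),\ n\ge2 .
\]
{\rm(ii)} Assume the hypotheses of Theorem \ref{th2}{\rm(ii)}, and put
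$\theta_h=\theta_0+H^{-1/2}h$. For each $h\in\R^p$,
\begin{equation}\label{LAN}
\log\frac{\d\mathbf P_{\theta_h}}{\d\mathbf P_{\theta_0}}
=h^*H^{1/2}(\hat\theta_{n,\vv}-\theta_0)-\tfrac12|h|^2+o_{\mathbf P_{\theta_0}}(1).
\end{equation}
Let $\ell\ge0$ be bounded and continuous, with symmetric convex sublevel sets. Then
any estimators $\theta'_{n,\vv}$ based on the sample satisfy
\begin{equation}\label{LAM}
\lim_{M\to\infty}\ \liminf_{\vv\to0,\,n\to\infty}\ \sup_{|h|\le M}
\E_{\theta_h}\ell\big(H^{1/2}(\theta'_{n,\vv}-\theta_h)\big)
\ge\int\ell\,\d N(0,\Id),
\end{equation}
and equality holds for $\hat\theta_{n,\vv}$.
\end{thm}

Compared with earlier work, the gains are the following.
\begin{itemize}
\item[(i)] For invertible $K$, the rate $\vv^{-1}$ of \cite{RW,RW2} is improved to
$(\vv^{-2}+n)^{1/2}$, although $\theta$ appears explicitly only in the drift. The
new rate and the limiting covariance are both optimal.
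\item[(ii)] The estimators use observations of \eqref{sde} itself and do not need
the true law. No condition like $\vv\sqrt n\to\infty$ in \cite{NS} is required.
\item[(iii)] The sample is not Markov, and $\si$ is only Lipschitz in the uniform
norm. The usual proof of LAN through transition densities and Malliavin calculus,
as in \cite{HP}, is therefore not available. Theorem \ref{th3}(i) replaces it.
\end{itemize}

Several ingredients come from earlier work. Centring at the deterministic solution
is used in \cite{GC,GLV}, and Gaussian contrasts with a determinant term in
\cite{SU,U03}. That the law contributes to the Fisher information is known for many
paths \cite{DH,HP}. Comparison with an autoregression appears for Markov diffusions
in \cite{Ma}, and bridge corrections are classical in simulation \cite{Go}. Lemma
\ref{one} iterates the freezing argument of Fournier and Printems \cite{FP}, and
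Lemma \ref{chain} is a form of an inequality from \cite{KLS}.

\begin{rem}
Suppose that the true law is treated as known, so that $\mu^{\theta_0}$ replaces
$\mu^\theta$ in $b^\theta$. Then the assertion on $\Gamma_k$ in Lemma \ref{resp}
holds with $G=\dot b$ by ({\bf B2}) alone. The proof of Theorem \ref{th2}(i) then
gives the limit \eqref{RW} without ({\bf C}). When the law is unknown, \eqref{RW}
can be out of reach. For
$\d X=\{\theta+\frac3{2T}(X(t)-\E X(t))\}\d t+\vv\,\d B$ one has $S(t)=t$ and
$G(t)=1-\frac{3t}{2T}$. Hence the optimal variance in \eqref{LAM} is $J^{-1}=4/T$,
while $I^{-1}=1/T$.
\end{rem}

\begin{rem}
We claim no limit law for $\hat\theta_{n,\vv}$ when ({\bf C}) fails, or when all
three alternatives in Theorem \ref{th2}(ii) fail. Theorem \ref{th3}(i) still
applies there. For any prior and any loss with values in $[0,1]$, it shows that a
Bayes rule computed from $e^{-\Psi/2}$ has risk within
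$2c(\vv+\sqrt{(\log n)/n})$ of the optimal Bayes risk. We do not study the
numerical approximation of $\mu^\theta$ or of $\E^W$.
\end{rem}

To illustrate the results, we take the drift from the example in \cite{RW} and let
the noise depend on the law.

\begin{exa}\label{exa}
Let $d=m=1$, $\xi=0$ and $\bar\Theta\subset(0,\infty)^2$. Let
$b(\zeta,\mu,\theta)=\theta^{(1)}+\theta^{(2)}\psi(\zeta,\mu)$, where
\begin{align*}
\psi(\zeta,\mu)&=-\zeta(0)^3+\zeta(0)+\int_{-r_0}^0\zeta(v)\,\d v
+\int_\C\int_{-r_0}^0\eta(v)\,\d v\,\mu(\d\eta),\\
\si(\zeta,\mu)&=2+\|\zeta\|_\infty+\tanh\Big(\int_\C\eta(0)\,\mu(\d\eta)\Big).
\end{align*}
Then all the hypotheses above hold, and
\[
K=\frac2T\int_0^T\frac{S(t)^*S(t)}{\si_0(t)^2\cosh^4x(t)}\,\d t
\]
is invertible. For instance, if $n\asymp\vv^{-4}$, the error of
$\hat\theta_{n,\vv}$ has order $\vv^2$ and that of the LSE has order $\vv$.
\end{exa}

Theorems \ref{th1}, \ref{th2} and \ref{th3} are proved in Sections \ref{sec2},
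\ref{sec3} and \ref{sec4}, and the example is checked in Section \ref{sec5}.
Constants $c$ may vary between occurrences and never depend on $\vv,n,k,t,\theta$.
We write $U=O_*(\varrho)$ if $\|U\|_{L^q}\le c_q\varrho$ for every $q\ge2$, with
the same uniformity. By H\"older's inequality such bounds can be multiplied. Terms
$o(1)$ are bounded by deterministic null sequences. Finally,
$\lambda=\sqrt{\dd\log n}$.

\section{Proof of Theorem \ref{th1}}\label{sec2}

The first lemma gives the stability of \eqref{sde} under perturbations.

\begin{lem}\label{stab}
Let $\vv\in[0,1)$. Let $Y$ satisfy $Y_0=\xi$, $\E\|Y\|_T^2<\infty$ and
\[
\d Y(t)=\{b(Y_t,\L_{Y_t},\theta)+f(t)\}\d t+\vv\{\si(Y_t,\L_{Y_t})+g(t)\}\d B(t).
\]
Then, for $q\ge2$ and $t\le T$,
\begin{equation}\label{st}
\E\sup_{s\le t}|Y(s)-X^\theta(s)|^q\le c_q\E\Big(\int_0^t|f|\,\d s\Big)^q
+c_q\vv^q\E\Big(\int_0^t\|g\|^2\d s\Big)^{q/2}.
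\end{equation}
Consequently $R<\infty$ and
\begin{equation}\label{st2}
\begin{gathered}
\|X^\theta-x^\theta\|_T=O_*(\vv),\qquad
\|X^\theta-X^{\theta'}\|_T=O_*(|\theta-\theta'|),\\
\|x^\theta_t-x_t\|_\infty\le c\int_0^t|D(s,\theta)|\,\d s .
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
Put $\phi(t)=\sup_{s\le t}|Y(s)-X^\theta(s)|$. It\^o's formula, ({\bf A1}) and
({\bf A2}) give
\[
|Y(t)-X^\theta(t)|^2\le c\int_0^t(\phi^2+\E\phi^2+\vv^2\|g\|^2)\,\d s
+2\phi(t)\int_0^t|f|\,\d s+M(t),
\]
where $M$ is a local martingale with
$\langle M\rangle(t)\le c\,\phi(t)^2\int_0^t(\phi^2+\E\phi^2+\vv^2\|g\|^2)\,\d s$.
Stop when $\phi$ reaches a fixed level, take the supremum in time and raise it to
the power $q/2$. By the Burkholder--Davis--Gundy (BDG) and Young inequalities, the
factors $\phi(t)$ are absorbed in the left side. Gronwall's inequality and Fatou's
lemma then give \eqref{st} with the extra term $c(\int_0^t\E\phi^2\d s)^{q/2}$. For
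$q=2$, a second use of Gronwall's inequality removes this term. For $q>2$, the case
$q=2$ bounds it.

Taking $\vv=0$ and $Y=\xi(\cdot\wedge0)$ shows that $R<\infty$. For \eqref{st2},
take $Y=x^\theta$, then $Y=X^{\theta'}$ together with ({\bf B2}), and finally $Y=x$
with $\vv=0$.
\end{proof}

By \eqref{st2}, the laws $\mu_t^\theta$ stay in a bounded set and are Lipschitz in
$\theta$. Kolmogorov's criterion and ({\bf B4}) give
$\W_2(\mu^\theta_t,\mu^\theta_s)\le c|t-s|^{1/4}$. Hence, uniformly in $\vv$ and
$t$,
\begin{equation}\label{coef}
\begin{gathered}
b^\theta(t,\zeta)\text{ and }\si^\theta(t,\zeta)\text{ are bounded and Lipschitz in }
(\zeta,\theta),\\
a^\theta\ge c^{-1}\Id,\qquad
\|\si^\theta(t,\zeta)-\si^\theta(s,\zeta)\|\le c|t-s|^{1/4}.
\end{gathered}
\end{equation}
The paths $x^\theta$ are uniformly Lipschitz, and $y=x^\theta-x^{\theta'}$ has
Lipschitz constant at most $c|\theta-\theta'|$. Since
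$\hat X^{\theta,k}-\hat X^{\theta',k}=y-\bar y^{[t_{k-1}]}$, we get
\begin{equation}\label{hatlip}
\|\hat X_s^{\theta,k}-\hat X_s^{\theta',k}\|_\infty\le c\,\dd|\theta-\theta'|,
\qquad s\le t_k .
\end{equation}

Outside an event of probability at most $c\vv^2$ we have
$\|X^\theta-x^\theta\|_T<1$, and then $X^\theta$ coincides with the solution of
\begin{equation}\label{trunc}
\d X(t)=b^\theta(t,X_t)\,\d t+\vv\,\si^\theta(t,X_t)\,\d B(t),\qquad X_0=\xi .
\end{equation}
A change on such an event affects none of the three theorems. \emph{From now on the
observed path $X$ solves \eqref{trunc}}, while $X^\theta$ and $\mu^\theta$ keep
their meaning.

The process $Z=(X-x^\theta)/\vv$ has a bounded diffusion coefficient and a drift
bounded by $c(1+\|Z_t\|_\infty)$. Therefore $\|Z\|_T=O_*(1)$ and
\begin{equation}\label{Z}
\sup_{v\in[s,t]}|Z(v)-Z(s)|=O_*(\sqrt{t-s}),\qquad
\sup_{s\le t_k}\|X_s-\hat X^{\theta,k}_s\|_\infty=O_*(\vv\lambda).
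\end{equation}
For the second bound, note that $X-\hat X^{\theta,k}=\vv(Z-\bar Z^{[t_{k-1}]})$.
Then apply the exponential martingale inequality on each interval $[t_{j-1},t_j]$
and take a union bound over $j$.

In the rest of this section the parameter in \eqref{trunc} is $\theta_0$. Put
\[
\Omega_\vv=\{\|X-x\|_T\le\sqrt\vv\},\qquad
\Gamma_k(\theta)=\dd^{-1}\{P_k(\theta_0)-P_k(\theta)\}.
\]
Then $\P(\Omega_\vv)\to1$. The variable $\Gamma_k(\theta)$ is
$\F_{t_{k-1}}$-measurable, and
$|\Gamma_k(\theta)-\Gamma_k(\theta')|\le c|\theta-\theta'|$. By \eqref{hatlip},
\begin{equation}\label{Gam}
\Big|\Gamma_k(\theta)-\frac1\dd\cell(b^\theta-b^{\theta_0})(s,\hat X^{\theta_0,k}_s)\,\d s\Big|
\le c\,\dd|\theta-\theta_0| .
\end{equation}
Moreover, $\|\hat X^{\theta_0,k}-x\|_T\le\sqrt\vv$ on $\Omega_\vv$.

The next lemma shows that the change in the law cannot cancel the direct effect of
$\theta$ on the drift.

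\begin{lem}\label{ident}
Assume $({\bf B5})$. For small $\vv$ and $\dd$, on $\Omega_\vv$,
\[
|\theta-\theta_0|^2\le c\,\dd\sum_{k=1}^n|\Gamma_k(\theta)|^2+c\,\vv^2,
\qquad\theta\in\bar\Theta .
\]
\end{lem}

\begin{proof}
Let $s,t\in[t_{k-1},t_k]$ and $\zeta=\hat X^{\theta_0,k}_s$, so that
$\pi_R\zeta=\zeta$. The integrand in \eqref{Gam} equals
\[
\{b(\zeta,\mu^\theta_s,\theta)-b(\zeta,\mu^{\theta_0}_s,\theta)\}
+\{b(\zeta,\mu^{\theta_0}_s,\theta)-b(\zeta,\mu^{\theta_0}_s,\theta_0)\}.
\]
By ({\bf B1}) and \eqref{st2}, the first bracket has norm at most
$c\vv+c\int_0^s|D(v,\theta)|\,\d v$. The second equals
$D(t,\theta)+o(1)|\theta-\theta_0|$, because $\nabla_\theta b$ is continuous and
$\{(x_t,[x_t]):t\le T\}\times\bar\Theta$ is compact. Since
$|D|\le c|\theta-\theta_0|$, we obtain
\[
|D(t,\theta)|\le|\Gamma_k(\theta)|+c\vv+o(1)|\theta-\theta_0|
+c\int_0^t|D(v,\theta)|\,\d v .
\]
Squaring, integrating and applying Gronwall's inequality gives
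\[
\int_0^T|D(t,\theta)|^2\d t\le c\,\dd\sum_k|\Gamma_k(\theta)|^2+c\vv^2
+o(1)|\theta-\theta_0|^2 .
\]
The left side is at least $c^{-1}|\theta-\theta_0|^2$. Near $\theta_0$ this holds
because $I$ is invertible, and elsewhere by ({\bf B5}) and compactness.
\end{proof}

We next decompose the contrast in a way that serves both estimators. Let
$\kappa\in\{0,1\}$. Consider any $\F_{t_{k-1}}$-measurable symmetric weights
$A_k(\theta)$ with
\begin{equation}\label{w1}
c^{-1}\Id\le A_k(\theta)\le c\,\Id,\qquad
\|A_k(\theta)-A_k(\theta')\|\le c\kappa|\theta-\theta'| .
\end{equation}
If $\kappa=1$, suppose also that
\begin{equation}\label{w2}
A_k(\theta_0)-\frac1\dd\cell a^{\theta_0}(s,X_s)\,\d s=O_*(\dd+\vv\sqrt\dd).
\end{equation}
Write $\E_{k-1}=\E(\cdot\,|\F_{t_{k-1}})$ and
\[
r=(\vv^{-2}+\kappa n)^{1/2},\quad
U_k=\dd^{-1/2}\cell\si^{\theta_0}(s,X_s)\,\d B(s),\quad
C_k(\theta)=A_k(\theta)^{-1}-A_k(\theta_0)^{-1}.
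\]

\begin{lem}\label{dec}
For such weights, $\Psi(\theta)-\Psi(\theta_0)=\Phi_1(\theta)+\Phi_2(\theta)+\Phi_3(\theta)$,
where
\begin{align*}
\Phi_1(\theta)&=\sum_k\Big\{\vv^{-2}\dd\,\Gamma_k^*A_k(\theta)^{-1}\Gamma_k
+\log\frac{\det A_k(\theta)}{\det A_k(\theta_0)}+\tr[C_kA_k(\theta_0)]\Big\},\\
\Phi_2(\theta)&=\sum_k\Big\{-2\vv^{-1}\sqrt\dd\,\Gamma_k^*A_k(\theta)^{-1}U_k
+\tr\big[C_k(U_kU_k^*-\E_{k-1}U_kU_k^*)\big]\Big\},
\end{align*}
with $\Gamma_k=\Gamma_k(\theta)$ and $C_k=C_k(\theta)$. Moreover,
\begin{gather}
\Phi_2(\theta)-\Phi_2(\theta')=O_*(r|\theta-\theta'|),\label{inc}\\
\sup_\theta\frac{|\Phi_2(\theta)|}{(1+r|\theta-\theta_0|)^{3/2}}=O_*(1),\qquad
\sup_{\theta\ne\theta_0}\frac{|\Phi_3(\theta)|}{r|\theta-\theta_0|}
=O_*(\lambda+\vv).\label{sup}
\end{gather}
\end{lem}

\begin{proof}
Put $e_k=P_k(\theta_0)/(\vv\sqrt\dd)$, so that
$P_k(\theta)/(\vv\sqrt\dd)=e_k-\vv^{-1}\sqrt\dd\,\Gamma_k$. Expanding the square
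gives the decomposition, with
\[
\Phi_3=\sum_k\Big\{-2\vv^{-1}\sqrt\dd\,\Gamma_k^*A_k(\theta)^{-1}(e_k-U_k)
+\tr\big[C_k\big(e_ke_k^*-U_kU_k^*+\E_{k-1}U_kU_k^*-A_k(\theta_0)\big)\big]\Big\}.
\]
By \eqref{Z}, $e_k-U_k=O_*(\sqrt\dd\,\lambda)$. If $\kappa=0$, then $C_k=0$. If
$\kappa=1$, It\^o's isometry and \eqref{w2} show that the matrix multiplying $C_k$
is $O_*(\sqrt\dd(\lambda+\vv))$. Neither of these random factors depends on
$\theta$. Since $|\Gamma_k|\le c|\theta-\theta_0|$ and
$\|C_k\|\le c\kappa|\theta-\theta_0|$, the bound on $\Phi_3$ follows.

The terms of $\Phi_2$ are martingale differences, and $U_k=O_*(1)$. So Burkholder's
inequality gives \eqref{inc}. As $\Phi_2(\theta_0)=0$, Kolmogorov's chaining bound
with $q>p$ yields
\[
\sup\{|\Phi_2(\theta)|:r|\theta-\theta_0|\le2^j\}=O_*(2^j),\qquad j\ge0 .
\]
Multiplying by $2^{-3j/2}$ and summing over $j$ completes the proof of \eqref{sup}.
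\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
The weights $\bar A_k$ satisfy \eqref{w1} with $\kappa=0$. Put
$\tilde h=\vv^{-1}(\tilde\theta_{n,\vv}-\theta_0)$. The contrast at
$\tilde\theta_{n,\vv}$ does not exceed its value at $\theta_0$. Hence, by Lemmas
\ref{ident} and \ref{dec}, on $\Omega_\vv$,
\[
0\ge c^{-1}|\tilde h|^2-c-O_*(1)(1+|\tilde h|)^{3/2}.
\]
So $\tilde h$ is bounded in probability. Consistency of $\hat\theta_{n,\vv}$
follows from $|\hat\theta_{n,\vv}-\tilde\theta_{n,\vv}|\le\sqrt\vv$.
\end{proof}

\section{Proof of Theorem \ref{th2}}\label{sec3}

We have $\E^W\|\beta\|_T\le c$. By \eqref{coef}, the weights \eqref{Ak} therefore
satisfy \eqref{w1} with $\kappa=1$, and with $\kappa=0$ if $\si$ is free of the
law. Condition \eqref{w2} is more delicate. Linear interpolation alone makes a
uniform error of order $\vv\sqrt{\dd\log n}$, which exceeds $n^{-1/2}$ when $n$ is
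very large. The first lemma shows that the bridges remove the logarithm.

We use Gaussian concentration \cite{Le} in the following form. Let $\gamma$ be a
centred continuous Gaussian process with $\sup_t\E|\gamma(t)|^2\le v$, and let $F$
be $1$-Lipschitz for the uniform norm. Then
\begin{equation}\label{conc}
\|F(\gamma)-\E F(\gamma)\|_{L^q}\le c_q\sqrt v .
\end{equation}

\begin{lem}\label{bridge}
Let $X$ solve \eqref{trunc} with any $\theta\in\bar\Theta$. Then the weights
\eqref{Ak} satisfy
\[
A_k(\theta)-\frac1\dd\cell a^\theta(s,X_s)\,\d s=O_*(\varrho),\qquad
\varrho:=\dd+\vv\sqrt\dd .
\]
\end{lem}

\begin{proof}
The assertion involves only the law of $X$, which is determined by $b^\theta$ and
$a^\theta$. So we may take $m=d$ and $\si^\theta=(a^\theta)^{1/2}$. Then
\eqref{coef} still holds, and $c^{-1}\Id\le\si^\theta\le c\,\Id$.

\emph{Step 1: a process that is Gaussian given its grid values.} Define $Y$
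recursively. Put $Y_0=\xi$, let $\G_k$ be generated by $Y(t_0),\dots,Y(t_k)$, and
on $[t_{k-1},t_k]$ let
\begin{gather*}
\d Y(s)=f_k(s)\,\d s+\vv g_k(s)\,\d B(s),\\
f_k(s)=\E\big(b^\theta(s,Y^{[t_{k-1}]}_s)\,\big|\,\G_{k-1}\big),\qquad
g_k(s)=\E\big(\si^\theta(s,Y^{[t_{k-1}]}_s)\,\big|\,\G_{k-1}\big).
\end{gather*}
Then $|f_k|\le c$ and $c^{-1}\Id\le g_k\le c\,\Id$. On the same interval set
\[
M_k(t)=\int_{t_{k-1}}^tg_k\,\d B,\quad \Sigma_k(t)=\int_{t_{k-1}}^tg_k^2\,\d s,\quad
\gamma(t)=M_k(t)-\Sigma_k(t)\Sigma_k(t_k)^{-1}M_k(t_k).
\]
On this interval $Y-\vv\gamma$ is $\G_k$-measurable. Given $\F_{t_{k-1}}$, the
$k$-th piece of $\gamma$ and the vector $M_k(t_k)$ are jointly Gaussian and
uncorrelated, hence independent. Their conditional laws depend only on $\G_{k-1}$.
By induction, given $\G_k$, the first $k$ pieces of $\gamma$ are independent and
keep these laws.

Define $\gamma'$ like $\gamma$, with the same $g_k$ but with $W$ in place of $B$.
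Put $Y'=Y-\vv\gamma+\vv\gamma'$ on $[0,T]$ and $Y'_0=\xi$. We have shown that, for
bounded measurable $F$,
\begin{equation}\label{cond}
\E\big(F(Y^{[t_{k-1}]})\,\big|\,\G_{k-1}\big)=\E^WF(Y'^{[t_{k-1}]}).
\end{equation}

\emph{Step 2: $Y$ is close to $X$.} The conditional variance of $\gamma(t)$ is at
most $c\dd$. Applying \eqref{conc} conditionally on $\G_{k-1}$ gives
\begin{equation}\label{c2}
\varphi(s,Y^{[t_{k-1}]}_s)-\E\big(\varphi(s,Y^{[t_{k-1}]}_s)\,\big|\,\G_{k-1}\big)
=O_*(\vv\sqrt\dd),\qquad\varphi\in\{b^\theta,\si^\theta,a^\theta\}.
\end{equation}
For $s\in[t_{k-1},t_k]$ we also have
$\|Y_s-Y_s^{[t_{k-1}]}\|_\infty=O_*(\varrho)$, as only one interval is involved.
Hence $f_k(s)-b^\theta(s,Y_s)$ and $g_k(s)-\si^\theta(s,Y_s)$ are $O_*(\varrho)$.
The BDG and Gronwall inequalities now yield
\begin{equation}\label{c3}
\|X-Y\|_T=O_*(\varrho).
\end{equation}

\emph{Step 3: $Y'$ is close to $\check X^\theta$.} Let
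$\bar g_k=\si^\theta(t_{k-1},\bar Y_{t_{k-1}})$, which is $\G_{k-1}$-measurable.
The $\frac14$-H\"older norm of $Y$ is $O_*(1)$, so \eqref{coef} gives
$g_k(s)-\bar g_k=O_*(\dd^{1/4})$. Taking suprema over $t\in[t_{k-1},t_k]$, we
obtain
\[
\sup_t\Big\|\Sigma_k(t)\Sigma_k(t_k)^{-1}-\frac{t-t_{k-1}}\dd\Id\Big\|=O_*(\dd^{1/4}),
\]
and then, by the BDG inequality,
\[
\sup_t|\gamma'(t)-\bar g_k\beta(t)|=O_*(\dd^{3/4}),\qquad
\sup_t|Y(t)-\vv\gamma(t)-\bar Y(t)|\le c\dd+O_*(\vv\dd^{3/4}).
\]
The maximum of $n$ variables that are $O_*(\dd^{3/4})$ is $O_*(\dd^{1/2})$, as one
sees from moments of order $q\ge4$. Thus $\|Y'-\check Y\|_T=O_*(\varrho)$, where
$\check Y$ is built from $Y$ as in \eqref{Ak}. Also
$\|\check Y-\check X^\theta\|_T\le c\|X-Y\|_T(1+\|\beta\|_T)$. Hence
\begin{equation}\label{c4}
\|Y'-\check X^\theta\|_T=O_*(\varrho).
\end{equation}

Finally, let $s\in[t_{k-1},t_k]$. Using \eqref{c3}, then \eqref{c2} with
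\eqref{cond}, and then \eqref{c4}, we find
\begin{align*}
a^\theta(s,X_s)&=a^\theta(s,Y_s^{[t_{k-1}]})+O_*(\varrho)
=\E^Wa^\theta(s,Y_s'^{[t_{k-1}]})+O_*(\varrho)\\
&=\E^Wa^\theta\big(s,(\check X^\theta)_s^{[t_{k-1}]}\big)+O_*(\varrho).
\end{align*}
It remains to average over $s$.
\end{proof}

Now let $X$ have parameter $\theta_0$ again. Let $G_k$ and $\Lambda_k$ be the
averages of $G$ and $\Lambda$ over $[t_{k-1},t_k]$. The resulting step functions
are bounded and converge to $G$ and $\Lambda$ in $L^2[0,T]$. The second lemma
linearizes both predictors in $\theta$. Its error is small relative to
$|\theta-\theta_0|$ even when this distance is much smaller than $\vv$.

\begin{lem}\label{resp}
Assume $({\bf C})$. On $\Omega_\vv$, uniformly for $\theta=\theta_0+u$ with
$|u|\le2\sqrt\vv$,
\begin{gather*}
\dd\sum_k\big\{|\Gamma_k(\theta)-G_ku|^2
+\|A_k(\theta)-A_k(\theta_0)-\Lambda_ku\|^2\big\}=o(1)|u|^2,\\
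\max_k\big\{\|A_k(\theta)-a_0(t_{k-1})\|+\|\bar A_k-a_0(t_{k-1})\|\big\}=o(1).
\end{gather*}
\end{lem}

\begin{proof}
Consider any sequence with $\vv\to0$ and $0\ne u\to0$. After passing to a
subsequence, $u/|u|$ converges. Apply Lemma \ref{stab} to $Y=X^{\theta_0}+Su$. Here
$\L_{Y_t}=(\mu_t^{\theta_0})^{+S_tu}$, $\|g\|\le c|u|$ and
\[
f(t)=b(X^{\theta_0}_t,\mu^{\theta_0}_t,\theta_0)+S'(t)u-b(Y_t,\L_{Y_t},\theta).
\]
By ({\bf B1}) and ({\bf B2}), $f(t)/|u|=O_*(1)$. By ({\bf B2}), ({\bf C}),
\eqref{S} and \eqref{st2}, it tends to $0$ in probability for almost every $t$.
Here ({\bf B1}) allows us to replace $u/|u|$ by its limit. Uniform integrability
and \eqref{st} then give
\begin{equation}\label{shift}
\sup_{t\le T}\W_2\big(\mu^\theta_t,(\mu^{\theta_0}_t)^{+S_tu}\big)=o(|u|).
\end{equation}

Let $\omega_{\vv,\rho}(t)$ be the supremum of
\[
|u|^{-1}\big\{|(b^\theta-b^{\theta_0})(t,\zeta)-G(t)u|
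+\|(a^\theta-a^{\theta_0})(t,\zeta)-\Lambda(t)u\|\big\}
\]
over $0<|u|\le\rho$ and $\|\zeta-x_t\|_\infty\le\rho$. This quotient is bounded by
$c$ for all $\zeta$, by \eqref{coef}. By \eqref{shift}, ({\bf B2}) and ({\bf C}),
$\omega_{\vv,\rho}(t)\to0$ for almost every $t$ as $\vv,\rho\to0$. Hence
$\omega_{\vv,\rho}\to0$ in $L^2[0,T]$.

Take $\rho=c(\sqrt\vv+\dd)$ with $c$ large. The assertion on $\Gamma_k$ now follows
from \eqref{Gam}. For the weights, note that
$\|\check X^\theta-\check X^{\theta_0}\|_T\le c\vv|u|\|\beta\|_T$. Also, on
$\Omega_\vv$ and for $s\in[t_{k-1},t_k]$,
\[
\big\|(\check X^{\theta_0})^{[t_{k-1}]}_s-x_s\big\|_\infty
\le\sqrt\vv+c\dd+c\vv\|\beta\|_T .
\]
The right side exceeds $\rho$ with $W$-probability at most $c\sqrt\vv$. Therefore
\[
\|A_k(\theta)-A_k(\theta_0)-\Lambda_ku\|
\le|u|\Big(\frac1\dd\cell\omega_{\vv,\rho}(s)\,\d s+c\sqrt\vv\Big),
\]
which completes the first assertion. The second follows from the same bounds on the
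paths, together with \eqref{st2} and ({\bf A2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
If $Ju=0$, then $Gu=0$ almost everywhere, and \eqref{S} becomes
$(Su)'=b_1(t)(S_tu)$. So $Su=0$, hence $\dot bu=0$, and $u=0$ by ({\bf B5}). Thus
$J$ is invertible.

We prove both parts together. For (i), use the weights $\bar A_k$ and $\kappa=0$,
and read $\Lambda=0$ and $K=0$ below. For (ii), use the weights \eqref{Ak}, with
$\kappa=0$ if $\si$ is free of the law and $\kappa=1$ otherwise. Lemma \ref{bridge}
supplies \eqref{w2}, so Lemma \ref{dec} applies. In every case allowed by the
theorem,
\begin{equation}\label{Hr}
c^{-1}r^2\Id\le H\le c\,r^2\Id .
\end{equation}

\emph{The quadratic term.} For matrices $A,A'$ between $c^{-1}\Id$ and $c\,\Id$,
\[
\log\frac{\det A'}{\det A}+\tr[(A'^{-1}-A^{-1})A]
=\tfrac12\tr\big[(A^{-1}(A'-A))^2\big]+O(\|A'-A\|^3).
\]
By Lemma \ref{resp}, on $\Omega_\vv$ and uniformly for $|u|\le2\sqrt\vv$,
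\begin{equation}\label{quad}
\Phi_1(\theta_0+u)=u^*Hu+o(1)r^2|u|^2 .
\end{equation}

\emph{The martingale term.} Put $\alpha_k=a_0(t_{k-1})$ and
$V_k=\dd^{-1/2}\si_0(t_{k-1})(B(t_k)-B(t_{k-1}))$. Define $\Delta\in\R^p$ by
\[
u^*\Delta=\sum_k\Big\{\vv^{-1}\sqrt\dd\,(G_ku)^*\alpha_k^{-1}V_k
+\tfrac12\tr\big[\alpha_k^{-1}(\Lambda_ku)\alpha_k^{-1}(V_kV_k^*-\alpha_k)\big]\Big\}.
\]
The summands are independent, centred and $O_*(r|u|n^{-1/2})$. The two parts of
each summand are uncorrelated, being odd and even in $V_k$. For symmetric $M$ we
have $\operatorname{Var}(V_k^*MV_k)=2\tr[(M\alpha_k)^2]$. So the covariance of
$\Delta$ is $H+o(1)r^2$. By \eqref{Hr} and Lyapunov's theorem,
\begin{equation}\label{clt}
H^{-1/2}\Delta\to N(0,\Id)\quad\text{in distribution.}
\end{equation}

Fix $h\in\R^p$ and let $\theta=\theta_0+h/r$. We have $U_k-V_k=O_*(\vv+\dd)$ and
\[
C_k=-A_k(\theta)^{-1}\{A_k(\theta)-A_k(\theta_0)\}A_k(\theta_0)^{-1}.
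\]
Also $\vv^{-1}\le r$ and $\kappa/r\le n^{-1/2}$. By orthogonality of martingale
differences, $\E|\Phi_2(\theta)+2r^{-1}h^*\Delta|^2$ is at most a constant,
depending on $h$, times
\[
(\vv+\dd)^2+\dd\sum_k\E\Big\{|r\Gamma_k(\theta)-G_kh|^2
+\|r(A_k(\theta)-A_k(\theta_0))-\Lambda_kh\|^2+\|A_k(\theta)-\alpha_k\|^2\Big\}.
\]
The expression in braces is bounded, and $\P(\Omega_\vv)\to1$. So this quantity
tends to $0$ by Lemma \ref{resp}. By \eqref{inc} and Kolmogorov's tightness
criterion, the convergence is uniform on compact sets of $h$, in probability.
Together with \eqref{sup} and \eqref{quad}, this shows that for every $M$,
\begin{equation}\label{exp}
\sup_{|h|\le M}\big|\Psi(\theta_0+h/r)-\Psi(\theta_0)-r^{-2}h^*Hh+2r^{-1}h^*\Delta\big|
\to0\quad\text{in probability.}
\end{equation}

\emph{The minimizer.} Let $\hat h$ be $r$ times the error of the estimator under
consideration. In case (i), it is bounded in probability by Theorem \ref{th1}. In
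case (ii), we have $|\tilde\theta_{n,\vv}-\theta_0|\le\sqrt\vv/2$ with probability
tending to one. For small $\vv$, the domain of minimization then contains the ball
of radius $\sqrt\vv/2$ about $\theta_0$ and lies in the ball of radius $2\sqrt\vv$.
So \eqref{sup}, \eqref{Hr} and \eqref{quad} give
$|\hat h|^2\le O_*(1)(1+|\hat h|)^{3/2}$ with probability tending to one. Again
$\hat h$ is bounded in probability.

The point $h_\star=rH^{-1}\Delta$ is also bounded in probability. Hence
$\theta_0+h_\star/r$ lies in the domain of minimization with probability tending to
one. Comparing the contrast at $\hat h$ and at $h_\star$ by \eqref{exp}, we get
$r^{-2}(\hat h-h_\star)^*H(\hat h-h_\star)\le o_\P(1)$. Thus $\hat h-h_\star\to0$
in probability.

Part (ii) now follows from \eqref{Hr} and \eqref{clt}. In part (i),
$h_\star=J^{-1}\vv\Delta$, and $\vv\Delta\to\int_0^TG^*a_0^{-1}\si_0\,\d B$ in
$L^2$.
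\end{proof}

\section{Proof of Theorem \ref{th3}}\label{sec4}

Let $\hh$ be the Hellinger distance, $\hh^2(\nu,\nu')=1-\int\sqrt{\d\nu\,\d\nu'}$.
It is a complete metric, and $\hh^2$ is jointly convex. If $\Sigma$ and $\Sigma'$
lie between $c^{-1}v\,\Id$ and $cv\,\Id$, then
\begin{equation}\label{gh}
\hh\big(N(z,\Sigma),N(z',\Sigma')\big)
\le c\big(v^{-1/2}|z-z'|+v^{-1}\|\Sigma-\Sigma'\|\big).
\end{equation}
The first lemma reduces total variation to one-step distances. We include its short
proof.

\begin{lem}\label{chain}
Let $\mathbf P$ and $\mathbf Q$ be laws on $(\R^d)^n$. Let $p_k$ and $q_k$ be their
conditional laws of the $k$-th coordinate given the earlier ones. Put
$\mathcal H=\E_{\mathbf P}\sum_k\hh^2(p_k,q_k)$. Then
$\|\mathbf P-\mathbf Q\|_{\rm TV}\le8\sqrt{\mathcal H}$.
\end{lem}

\begin{proof}
We may assume $\mathcal H\le1$. Let $z_k$ be the density of the absolutely
continuous part of $q_k$ with respect to $p_k$, evaluated at the $k$-th coordinate.
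Put $M_k=\prod_{j\le k}\sqrt{z_j}$. Since $M_n^2\,\mathbf P\le\mathbf Q$, we have
$\|\mathbf P-\mathbf Q\|_{\rm TV}\le\E_{\mathbf P}(1-M_n^2)^+$.

Let $\tau$ be the first $k$ with $|M_k-1|>1/2$. Then
$(1-M_n^2)^+\le2|M_{n\wedge\tau}-1|$. Given the past, $\sqrt{z_k}-1$ has mean
$-\hh^2(p_k,q_k)$ and second moment at most $2\hh^2(p_k,q_k)$. Also
$M_{k-1}\le3/2$ for $k\le\tau$. Doob's decomposition therefore gives
$\E_{\mathbf P}|M_{n\wedge\tau}-1|\le\frac32(\mathcal H+\sqrt{2\mathcal H})$, and
the claim follows.
\end{proof}

The next lemma bounds the one-step distance when the whole past is given. We freeze
the coefficients at times that approach the end of the interval geometrically.

\begin{lem}\label{one}
Let $X$ solve \eqref{trunc} with any $\theta\in\bar\Theta$. Let $\nu$ be the law of
$X(t_k)$ given $\F_{t_{k-1}}$, and let $q_k$ be the $k$-th kernel of
$\mathbf Q_\theta$, evaluated at the observations of $X$. Then
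$\E\hh^2(\nu,q_k)\le c\,\dd(\lambda^2+\vv^2)$.
\end{lem}

\begin{proof}
For $j\ge0$ put $\dd_j=2^{-j}\dd$, $u_j=t_k-\dd_j$ and
$X^{(j)}=x^\theta+\vv Z^{[u_j]}$. Define
\[
\Xi_j=X(u_j)+\int_{u_j}^{t_k}b^\theta(s,X^{(j)}_s)\,\d s
+\vv\int_{u_j}^{t_k}\si^\theta(s,X^{(j)}_s)\,\d B(s),
\]
and let $\nu_j$ be the law of $\Xi_j$ given $\F_{t_{k-1}}$. By \eqref{Z} and
\eqref{coef},
\begin{equation}\label{xi}
\sup_{s\le t_k}\|X_s-X^{(j)}_s\|_\infty=O_*(\vv\dd_j^{1/2}),\qquad
\Xi_j-X(t_k)=O_*(\vv\dd_j^{3/2}+\vv^2\dd_j).
\end{equation}

Given $\F_{u_{j+1}}$, both $\Xi_j$ and $\Xi_{j+1}$ are Gaussian, because their
integrands are $\F_{u_{j+1}}$-measurable. Their conditional covariances are
\[
\vv^2\int_{u_{j+1}}^{t_k}a^\theta(s,X^{(i)}_s)\,\d s,\qquad i=j,\ j+1 .
\]
These are comparable to $\vv^2\dd_j\Id$ and differ by $O_*(\vv^3\dd_j^{3/2})$. By
\eqref{xi}, the conditional means differ by $O_*(\vv\dd_j^{3/2}+\vv^2\dd_j)$. Now
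\eqref{gh} with $v=\vv^2\dd_j$ and the convexity of $\hh^2$ give
\[
\|\hh(\nu_j,\nu_{j+1})\|_{L^2}\le c(\dd_j+\vv\dd_j^{1/2}).
\]
These bounds are summable, so $\nu_j$ converges almost surely in $\hh$. The limit
is $\nu$, since $\Xi_j\to X(t_k)$ almost surely by \eqref{xi}. Thus
\[
\|\hh(\nu,\nu_0)\|_{L^2}\le c(\dd+\vv\sqrt\dd).
\]

Both $\nu_0$ and $q_k$ are Gaussian, with covariances comparable to $\vv^2\dd\,\Id$.
Their means differ by $O_*(\vv\dd\lambda)$, by \eqref{Z} and \eqref{xi}. Their
covariances differ by $\vv^2\dd\,O_*(\dd+\vv\sqrt\dd)$, by Lemma \ref{bridge} and
\eqref{xi}. So \eqref{gh} gives $\hh(\nu_0,q_k)=O_*(\sqrt\dd(\lambda+\vv))$. The
triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
(i) Let $p_k$ be the law of $X(t_k)$ given $X(t_0),\dots,X(t_{k-1})$. It is the
conditional expectation of the measure $\nu$ in Lemma \ref{one} given these
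observations, and $q_k$ is a function of the same observations. By convexity,
\[
\E\hh^2(p_k,q_k)\le\E\hh^2(\nu,q_k)\le c\,\dd(\lambda^2+\vv^2).
\]
Summing over $k$ and applying Lemma \ref{chain} gives the bound $c(\lambda+\vv)$.
Returning from \eqref{trunc} to \eqref{sde} adds at most $c\vv^2$.

(ii) Put $N_{n,\vv}=H^{1/2}(\hat\theta_{n,\vv}-\theta_0)$. In Section \ref{sec3} we
showed that $N_{n,\vv}=H^{-1/2}\Delta+o_\P(1)$. So \eqref{Hr} and \eqref{exp} give,
uniformly for bounded $h$,
\begin{equation}\label{LANQ}
\log\frac{\d\mathbf Q_{\theta_h}}{\d\mathbf Q_{\theta_0}}
=-\tfrac12\{\Psi(\theta_h)-\Psi(\theta_0)\}
=h^*N_{n,\vv}-\tfrac12|h|^2+o_{\mathbf P_{\theta_0}}(1).
\end{equation}
Let $\mathsf p_0,\mathsf p_1,\mathsf q_0,\mathsf q_1$ be densities of
$\mathbf P_{\theta_0},\mathbf P_{\theta_h},\mathbf Q_{\theta_0},\mathbf Q_{\theta_h}$
with respect to a common measure. By (i), $|\mathsf p_i-\mathsf q_i|/\mathsf p_0\to0$
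in $L^1(\mathbf P_{\theta_0})$ for $i=0,1$. Moreover,
\[
\Big|\frac{\mathsf p_1}{\mathsf p_0}-\frac{\mathsf q_1}{\mathsf q_0}\Big|
\le\frac{|\mathsf p_1-\mathsf q_1|}{\mathsf p_0}
+\frac{\mathsf q_1}{\mathsf q_0}\,\frac{|\mathsf p_0-\mathsf q_0|}{\mathsf p_0}.
\]
Since $\log(\mathsf q_1/\mathsf q_0)$ is bounded in probability, \eqref{LAN} follows
from \eqref{LANQ}. The same argument applies along any convergent sequence of $h$.

By Theorem \ref{th2}(ii), $N_{n,\vv}\to N(0,\Id)$. So the experiments
$(\mathbf P_{\theta_h})_h$ are LAN with identity information. For such experiments
the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW} states that any estimators
$h'$ satisfy
\[
\lim_{M\to\infty}\liminf\sup_{|h|\le M}\E_{\theta_h}\ell(h'-h)\ge\int\ell\,\d N(0,\Id).
\]
Taking $h'=H^{1/2}(\theta'_{n,\vv}-\theta_0)$ gives \eqref{LAM}.

Finally, by \eqref{LAN} and Le Cam's third lemma,
$H^{1/2}(\hat\theta_{n,\vv}-\theta_h)=N_{n,\vv}-h$ tends to $N(0,\Id)$ under
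$\mathbf P_{\theta_h}$, along any convergent sequence of $h$. As $\ell$ is bounded
and continuous, equality holds in \eqref{LAM} for $\hat\theta_{n,\vv}$.
\end{proof}

\section{Proof of Example \ref{exa}}\label{sec5}

\begin{proof}[Proof of Example \ref{exa}]
The map $z\mapsto-\theta^{(2)}z^3$ is decreasing, and the other terms of $b$ are
globally Lipschitz in $(\zeta,\mu)$. This gives ({\bf A1}) and ({\bf B1}). Since
$\nabla_\theta b=(1,\psi)$, ({\bf B2}) holds. The coefficient $\si$ is Lipschitz
and $\si\ge1$, which gives ({\bf A2}) and ({\bf B3}). Condition ({\bf B4}) is
clear.

The drift is linear in $\theta$, so ({\bf B5}) holds if $t\mapsto\psi(x_t,[x_t])$
is not constant. Suppose it were constant. Its value would be $\psi(0,[0])=0$, so
$x(t)=\theta_0^{(1)}t$. But then $\psi(x_t,[x_t])=\theta_0^{(1)}t+O(t^2)$ as
$t\downarrow0$, a contradiction.

Direct differentiation gives ({\bf C}), with
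\begin{gather*}
b_1(t)\eta=\theta_0^{(2)}\Big\{(1-3x(t)^2)\eta(0)+\int_{-r_0}^0\eta(v)\,\d v\Big\},\\
b_2(t)\eta=\theta_0^{(2)}\int_{-r_0}^0\eta(v)\,\d v,\qquad
a_2(t)\eta=\frac{2\si_0(t)\eta(0)}{\cosh^2x(t)} .
\end{gather*}
Substituting in \eqref{JK} yields the stated formula for $K$. If $Ku=0$, then
$Su=0$ on $[0,T]$. So $\dot bu=0$ by \eqref{S}, and $u=0$ by ({\bf B5}). Hence $K$
is invertible, and the orders of the two errors follow from Theorem \ref{th2}.
\end{proof}

\end{document}
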